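# Cosine Cascades Under Challenge: Coverage Certificates and Exact Universality at Near-Optimal Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

An ACDC cascade replaces a dense layer by real diagonal matrices interleaved with cosine transforms. The theorem that motivated this design concerns complex Fourier cascades and does not apply to it, so its expressive power has remained open. We determine the depth it needs up to an additive constant. Every real $n\times n$ matrix is exactly a cascade of at most $\lfloor n/2\rfloor+13$ blocks, while fewer than $n/2$ blocks reach only a null set. The same bound holds for real circulant–diagonal networks, where the published guarantee takes about $n$ blocks and covers only generic complex matrices. The proof asks whether the two factors of a block jointly cover two columns of the target. Coverage is equivalent to reachability in an explicit graph, and it implies that almost every real column pair can be attained. The Walsh–Hadamard transform fails this test. A different coverage pattern gives it depth $n/2+O(\sqrt n)$.

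## At a Glance

| Transform | Earlier guarantee | Blocks sufficient for every real matrix | Blocks necessary |
|---|---|---|---|
| Cosine (ACDC) | no depth bound known to us | $\lfloor n/2\rfloor+13$ | $n/2$ |
| Circulant | about $n$ blocks, generic complex targets | $\lfloor n/2\rfloor+13$ | $n/2$ |
| Walsh–Hadamard | no depth bound known to us | $n/2+7\sqrt n+4$ | $n/2$ |

**Steps of the argument:** graph reachability ⇒ pair coverage ⇒ two columns per block in a limit ⇒ an exact cascade for every matrix.

## 1. Introduction

A structured layer that fits a target poorly may be badly trained, or it may be unable to represent the target. A parameter count does not separate these explanations. The count can be correct while the reachable matrices form a thin set, or an open set that misses many real targets. This paper addresses the representational question:

> *Can a real cascade of diagonal matrices and cosine transforms represent every dense layer, and how deep must it be?*

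Moczulski et al. (2016) introduced this cascade under the name ACDC. They supported it with a factorization theorem for complex circulant matrices, then replaced the Fourier transform by the cosine transform to keep the arithmetic real. Araujo et al. (2020) and Araujo (2021) point out that the guarantee is lost in this replacement.

### 1.1 A constructive test for one block

A block has about $2n$ parameters, so an efficient construction should make it supply two columns of the target. Neither of its two factors can do this alone.

Yeganegi, Eamaz, and Soltanalian (2026) study a similar situation when auditing trained networks. They call the refit of one parameter block a *challenge*, and show that rank-deficient challenges control the whole optimality gap when their ranges collectively *cover* the prediction space. Our test for the two factors of a block can be restated in those terms (Theorem 5). Here coverage at one checkpoint has a global consequence: almost every real pair of columns is attained, by a rational formula.

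### 1.2 The theorem spine and contributions

Let $\mathcal A$ be the algebra of real cosine-diagonalized, circulant, or Walsh–Hadamard-diagonalized matrices. A *word of depth $k$* is a product
$$D_0C_1D_1\cdots C_kD_k,\qquad D_i\text{ real diagonal},\quad C_i\in\mathcal A .$$
For the cosine algebra, this is $k$ ACDC blocks and one further diagonal matrix. Write $\delta(A)$ for the least depth of a word equal to $A$.

**Theorem 1 (Depth of exact universality).** *Let $n\ge3$.*

1. *For the cosine and circulant algebras, every real $n\times n$ matrix $A$ of rank $r$ satisfies*
$$\boxed{\delta(A)\le\min\{\lfloor n/2\rfloor,\ r\}+13.}$$
*If $A$ is invertible, then $\delta(A)\le\lfloor n/2\rfloor+6$.*
2. *For the Walsh–Hadamard algebra, with $n$ a power of two, every real $A$ satisfies $\delta(A)\le n/2+7\sqrt n+4$.*
3. *For all three algebras and $k<n/2$, the closure of the set of depth-$k$ words has measure zero.*

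Thus $n^2+27n$ trainable parameters make an ACDC cascade exactly universal, with no increase in width.

| Question | Tool | Outcome |
|---|---|---|
| When does a limit yield an exact cascade? | materialization (Lemma 3) | equality at the same depth |
| When does one block supply two columns? | coverage graph (Theorem 5) | a necessary and sufficient test |
| How are exceptional targets reached? | preconditioned elimination (Theorem 7) | every matrix, including singular ones |
| Does the cosine transform pass? | Proposition 9 | all adjacent pairs except the middle one |
| What if no pair passes? | columns combined with row strips (Section 7) | the optimal leading term for Walsh–Hadamard |

### 1.3 Scope and organization

The results concern representability in exact arithmetic. Sections 3–5 develop the general argument, Sections 6–7 apply it to the three transforms, and Section 8 treats networks. Two auxiliary proofs are in the appendices.

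## 2. Related Work and Positioning

### 2.1 Diagonal factors and fast transforms

Schmid et al. (2000) proved that every real matrix is a finite product of real circulant and diagonal matrices. Huhtanen and Perämäki (2015) showed that $2n-1$ factors suffice for a generic complex matrix. Araujo et al. (2020) approximated complex matrices of rank $r$ with $4r+1$ factors when $r$ divides $n$. Theorem 1 gives at most $\min\{n,2r\}+27$ factors, exactly and for every matrix. Its circulant proof also works unchanged over $\mathbb C$.

Hadamard–diagonal products underlie Fastfood (Le, Sarlós, and Smola, 2013). Ye and Lim (2016) used Jacobian ranks to study products of complex Toeplitz matrices.

### 2.2 Phase masks

For unitary targets of even order, Girouard and Quesada (2026) use $2n+5$ phase masks between Fourier transforms. Álvarez-Vizoso and Barral (2025) show that $n+1$ masks fail at $n=4$, and stress that full Jacobian rank does not imply universality. Their masks have unit modulus, whereas ours are unrestricted real diagonals.

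### 2.3 Inherited tools and new steps

| Origin | Inherited idea | Role here |
|---|---|---|
| Yeganegi et al. (2026) | collective coverage | terminology, and a restatement of the test for what one block can represent |
| Border rank (Bini et al., 1979) | degenerate scalings | limits that perform elimination steps |
| Matrix preconditioning (Chen et al., 2002) | Cauchy–Binet with generic diagonals | removal of exceptional targets |
| Karlin and McGregor (1959); Misoczki and Barreto (2009) | total positivity; dyadic Cauchy matrices | preconditioners inside each algebra |

The new steps are the graph criterion, its verification for the cosine transform, the low-overhead passage to all real matrices, and the Walsh–Hadamard pattern.

## 3. Words, Limits, and Materialization

### 3.1 The three algebras

Index coordinates by $N=\{0,\dots,n-1\}$, and write $A[S,T]$ for a submatrix. The algebras are as follows.

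- **Cosine:** all $F^\top\Lambda F$ with $\Lambda$ diagonal. Here $F$ is the orthogonal DCT-II matrix, $F_{\nu i}=\epsilon_\nu\cos((i+\frac12)\theta_\nu)$, with $\theta_\nu=\pi\nu/n$ and normalizing constants $\epsilon_\nu>0$.
- **Circulant:** all $(c_{i-j\bmod n})_{i,j}$.
- **Walsh–Hadamard:** all $(c_{i\oplus j})_{i,j}$, where $\oplus$ is bitwise addition. These are the matrices diagonalized by the Walsh–Hadamard transform.

Each algebra is commutative, has dimension $n$, contains $I$, and is closed under transposition. Hence depth is subadditive under products and is unchanged by transposition or inversion.

A vector $a$ is *cyclic* if $C\mapsto Ca$ is a bijection $\mathcal A\to\mathbb R^n$. In the cosine case, this means that $Fa$ has no zero entry. In the other two cases, every $e_j$ is cyclic. A *generic set* is the complement of the zero set of a nonzero polynomial.

**Proof of Theorem 1(3).** Normalize each of the $2k+1$ factors and extract one scalar. The words are then a polynomial image of $\mathbb R\times(S^{n-1})^{2k+1}$. This image and its closure are semialgebraic of dimension at most $(2k+1)(n-1)+1$, which is below $n^2$ when $k<n/2$. ∎

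Matching the count is not enough over the reals. For $n=2$, the three algebras coincide, and depth-one words contain an open set. Yet the four entries of such a word always have a nonnegative product.

### 3.2 From a limit to a complete model

**Definition 2 (Limit depth).** Let $\Omega$ be an open subset of a Euclidean space. A map $\Phi:\Omega\to\mathbb R^{n\times n}$ has *limit depth at most $k$* if, near each point of $\Omega$, there is a continuous family $M(z,\tau)$, $\tau\in[0,1]$, such that $M(z,0)=\Phi(z)$ and $M(z,\tau)$ is a word of depth at most $k$ for $\tau>0$.

Limit depth is subadditive under products. It does not increase under transposition or continuous substitution of parameters.

**Lemma 3 (Materialization).** *Let $U\subseteq N$ and let $\Omega\subseteq\mathbb R^{N\times U}$ be open. Suppose that $\Phi:\Omega\to GL_n$ has limit depth at most $k$ and that $\Phi(Z)[N,U]=Z$. Then every $V\in\Omega$ equals $W[N,U]$ for an invertible word $W$ of depth at most $k$.*

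**Proof.** Take a closed ball of small radius $\rho$ about $V$ on which $M$ is defined. By compactness, for some $\tau>0$ the matrix $M(Z,\tau)$ is invertible and $\|M(Z,\tau)[N,U]-Z\|\le\rho$ throughout the ball. The continuous map
$$Z\mapsto V+Z-M(Z,\tau)[N,U]$$
sends the ball into itself. Brouwer's theorem gives a fixed point $Z$, and we take $W=M(Z,\tau)$. ∎

### 3.3 One block produces a shear

For $P\subseteq N$ and $X\in\mathbb R^{P^c\times P}$, define the *shear* $E_P(X)=I+X$, with $X$ padded by zeros. Shears satisfy $E_P(X)E_P(X')=E_P(X+X')$.

**Lemma 4 (Shear limit).** *Let $g\in(\mathbb R\setminus\{0\})^{P^c}$ and $C\in\mathcal A$ depend continuously on a parameter. Fix $\alpha_i\in\{0,1\}$ for $i\notin P$ and $\beta_j\in\{0,1,2\}$ for $j\in P$. Suppose that $C_{ij}$ vanishes identically whenever $\alpha_i>\beta_j$. Put*
$$Y_{ij}=g_iC_{ij}\,\mathbf 1\{\alpha_i=\beta_j\}.$$
*Then $E_P(Y)$ has limit depth at most one. In particular, this holds for $Y=\operatorname{diag}(g)\,C[P^c,P]$.*

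**Proof.** Let $H=\operatorname{diag}(h)$, with $h_i=g_i\tau^{-\alpha_i}$ off $P$ and $h_j=\tau^{3-\beta_j}$ on $P$. Set $M=H(I+\tau^3C)H^{-1}$. On $P^c\times P$, the entries of $M-I$ are $g_iC_{ij}\tau^{\beta_j-\alpha_i}$. Every other entry of $M-I$ carries a positive power of $\tau$. The special case is $\alpha=\beta=0$. ∎

If $e_j$ is cyclic, take $g=\mathbf 1$ and let $C$ depend linearly on the desired column. This shows that $X\mapsto E_{\{j\}}(X)$ has limit depth at most one for all $X$. That construction uses only half of the block's parameters.

## 4. Pair Coverage: When One Block Supplies Two Columns

Fix $P=\{j,j'\}$ and consider the bilinear map
$$\mu(g,C)=\operatorname{diag}(g)\,C[P^c,P]\in\mathbb R^{P^c\times P}.$$
At a checkpoint $(g,C)$, the two challenges refit one argument while freezing the other. Their ranges are $\mu(\mathbb R^{P^c},C)$ and $\mu(g,\mathcal A)$, of dimensions at most $n-2$ and $n-1$. The target space has dimension $2n-4$.

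Assume that $a=e_j+\lambda e_{j'}$ is cyclic for some real $\lambda$. Let $R\in\mathcal A$ be the element with $Ra=e_{j'}$. By commutativity,
$$Ce_{j'}=R\,Ca\qquad\text{for all }C\in\mathcal A. \tag{1}$$
The *coverage graph* has vertex set $N$ and an arc $i\to l$ whenever $R_{il}\ne0$.

**Theorem 5 (Pair coverage).** *The following are equivalent.*

1. *Every vertex has a directed path into $P$.*
2. *On a generic set of $X$, there are regular rational functions $g(X)$ and $C(X)$, with all $g_i(X)\neq0$, such that $\mu(g(X),C(X))=X$.*
3. *At some checkpoint, the two challenge ranges sum to $\mathbb R^{P^c\times P}$.*

*If they hold, then $X\mapsto E_P(X)$ has limit depth at most one on a generic set.*

**Proof.** Let $x,x'$ be the columns of $X$, and put $y=x+\lambda x'$ and $u=Ca$. By (1), the equation $\mu(g,C)=X$ reads
$$g_iu_i=y_i,\qquad g_i(Ru)_i=x'_i\qquad(i\notin P). \tag{2}$$

*(1) ⇒ (2).* Fix $w\in\mathbb R^P$ such that $v=R[P^c,P]w$ is nonzero at every vertex with an arc into $P$. Set $\sigma_i=x_i'/y_i$ and define
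$$u_P=w,\qquad u_{P^c}=\bigl(\operatorname{diag}(\sigma)-R[P^c,P^c]\bigr)^{-1}v .$$
Then $(Ru)_i=\sigma_iu_i$ off $P$, so $g_i=y_i/u_i$ solves the system (2). Cyclicity recovers $C$ linearly from $u$. It remains to show that no $u_i$ with $i\notin P$ vanishes identically as a function of $\sigma$.

For small $t_l=1/\sigma_l$, the Neumann series gives
$$u_i=\sum_{\ell\ge0}\ \sum_{i=i_0,i_1,\dots,i_\ell\in P^c}t_{i_0}R_{i_0i_1}t_{i_1}\cdots R_{i_{\ell-1}i_\ell}t_{i_\ell}\,v_{i_\ell}.$$
Take a shortest path $i_0\to\cdots\to i_\ell\to P$. It has no forward shortcuts, so it is the only walk from $i$ that visits each of $i_0,\dots,i_\ell$ exactly once and no other vertex. The coefficient of $t_{i_0}\cdots t_{i_\ell}$ is therefore nonzero.

*(2) ⇒ (3).* Differentiate $\mu(g(X),C(X))=X$. The range of the differential of $\mu$ is the sum of the two challenge ranges.

*(3) ⇒ (1).* Suppose that the set $T$ of vertices with no path into $P$ is nonempty. Then $R[T,T^c]=0$, and the system (2) gives
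$$\bigl(\operatorname{diag}(x'_T)-\operatorname{diag}(y_T)R[T,T]\bigr)u_T=0 .$$
If $u_T=0$, then $x'_T=y_T=0$. In either case the displayed matrix is singular. Its determinant is a nonzero polynomial in $X$, so the image of $\mu$ has empty interior. Hence the differential of $\mu$ is nowhere surjective.

The last assertion follows from Lemma 4. ∎

We call $P$ *covered* when these conditions hold. For circulants and $P=\{j,j+1\}$, we may take $R$ to be the cyclic shift, so every adjacent pair is covered. For Walsh–Hadamard, $R$ is the permutation $i\mapsto i\oplus j\oplus j'$. Its graph is a matching, so no pair is covered.

## 5. From Coverage to Every Matrix

Theorem 5 excludes a hypersurface of shears. This section moves an arbitrary target away from all such hypersurfaces at once. Call a matrix *superregular* if all its minors, of all orders, are nonzero.

Fix a partition $P_1,\dots,P_m$ of $N$ into *cells*. "Block diagonal" always refers to this partition.

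**Lemma 6 (Elimination).** *Let $U=P_1\cup\dots\cup P_t$ and let $V\in\mathbb R^{N\times U}$ be superregular. Then*
$$V=E_{P_1}(X_1)\cdots E_{P_t}(X_t)\,B[N,U],$$
*where $B$ is invertible and block diagonal. The matrices $X_s$ and $B$ depend continuously on $V$, and every submatrix $X_s[P_u,P_s]$ with $u\ne s$ has full rank.*

This is block Gauss–Jordan elimination; the proof is in Appendix A.

**Theorem 7 (Coverage implies exact universality).** *Suppose that the cells are intervals of equal size, except possibly one smaller cell. Assume that:*

- *(i) $\mathcal A$ contains a superregular matrix;*
- *(ii) for each $s$, the map $X\mapsto E_{P_s}(X)$ has limit depth at most $a_s$ on a generic set $\Omega_s$;*
- *(iii) the map $K\mapsto K$ has limit depth at most $b$ on a generic set $\Omega_0$ of block-diagonal matrices.*

*Let $U$ be a union of cells and let $V\in\mathbb R^{N\times U}$ have full column rank. Then $V=W[N,U]$ for an invertible word $W$ of depth at most*
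$$\sum_{P_s\subseteq U}a_s+2b+1. \tag{3}$$
*Moreover, every real $n\times n$ matrix satisfies*
$$\boxed{\delta(A)\le\sum_sa_s+\max_sa_s+4b+2.} \tag{4}$$

**Proof.** For (3), renumber the cells so that $U=P_1\cup\dots\cup P_t$.

*Step 1: make the minors nonzero.* Take a superregular $C\in\mathcal A$ and let $D=\operatorname{diag}(d)$. By Cauchy–Binet,
$$\det(CDV)[S,T]=\sum_{|L|=|T|}\det C[S,L]\,\det V[L,T]\prod_{l\in L}d_l .$$
The monomials are distinct. Some coefficient is nonzero, because the columns of $V$ indexed by $T$ are independent. We can therefore fix an invertible $D$ for which $V'=CDV$ is superregular. Let $X_s$ and $B$ be its elimination data.

*Step 2: make the shears generic.* For an invertible block-diagonal $K$ with blocks $K_u$, define $X_s^K$ by
$$X_s^K[P_u,P_s]=K_u\,X_s[P_u,P_s]\,K_s^{-1}.$$
Then $KE_{P_s}(X_s)K^{-1}=E_{P_s}(X_s^K)$.

Fix $s$. We claim that $X_s^K$ can be any matrix whose cell submatrices all have full rank. At most one cell $P_u$ is smaller than $P_s$. Its submatrix has full row rank, so a choice of $K_s$ moves it to any prescribed matrix of full row rank. Every other submatrix has full column rank and is then moved freely by its own $K_u$. This proves the claim.

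Consequently, $X_s^K\in\Omega_s$ holds on a generic set of $K$. So do $K^{-1}\in\Omega_0$ and $KB\in\Omega_0$. Fix one $K$ that satisfies all these conditions for $s\le t$.

*Step 3: materialize.* For $Z$ near $V'$, use the elimination data of $Z$ to define
$$\Phi(Z)=K^{-1}\,E_{P_1}\bigl(X_1^K(Z)\bigr)\cdots E_{P_t}\bigl(X_t^K(Z)\bigr)\,\bigl(KB(Z)\bigr).$$
This matrix is invertible and satisfies $\Phi(Z)[N,U]=Z$. The generic sets are open, so $\Phi$ has limit depth at most $2b+\sum_{s\le t}a_s$ near $V'$. Lemma 3 gives an invertible word $W'$ with $W'[N,U]=V'$. The word $W=D^{-1}C^{-1}W'$ proves (3).

*Step 4: allow any rank.* Let $A$ have rank $r$. Let $U_1$ be the union of the cells meeting the first $r$ indices, and $U_2$ the union of those meeting the last $n-r$. These unions share at most one cell.

Apply (3) on $U_2$ to obtain an invertible word $W_2$ whose last $n-r$ columns form a basis of $\ker A$. Any additional columns in $U_2$ are prescribed so as to keep full rank. The first $r$ columns of $AW_2$ are then independent, and the others vanish.

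Apply (3) on $U_1$ in the same way, obtaining a word $W_1$ that begins with those $r$ columns. If $\Pi_r$ is the diagonal projector onto the first $r$ coordinates, then $A=W_1\Pi_rW_2^{-1}$. Adding the two depths gives (4). ∎

Hypothesis (i) holds in all our cases, as Appendix B shows.

**Lemma 8.** *Each of the three algebras contains a real superregular matrix.*

## 6. Cosine and Circulant Cascades

### 6.1 The cosine coverage graph

For every integer $i$, put $f_i(\nu)=\cos((i+\frac12)\theta_\nu)$. Since $f_{-1-i}=f_i=f_{i+2n}$, these symmetries fold each integer $i$ to an index $\varphi(i)\in N$ with $f_i=f_{\varphi(i)}$. Write $\bar e_i=e_{\varphi(i)}$.

The matrices $J_s=F^\top\operatorname{diag}(2\cos s\theta_\nu)F$ lie in $\mathcal A$. The product formula for cosines gives
$$J_s\bar e_i=\bar e_{i-s}+\bar e_{i+s}. \tag{5}$$
In particular, $J_1$ is tridiagonal, with all entries next to the diagonal equal to one.

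**Proposition 9 (Cosine coverage).** *The pair $P=\{j,j+1\}$ is covered whenever $2j+2\ne n$. If $2j+2=n$, then $e_j$ and $e_{j+1}$ are cyclic. The vector $e_{n-1}$ is always cyclic.*

**Proof.** A common zero of $f_j$ and $f_{j+1}$ would force $\theta_\nu$ to be a multiple of $\pi$. Then $\nu=0$, where both functions equal one. So there is no common zero, and $a=e_j+\lambda e_{j+1}$ is cyclic for some $\lambda$.

Suppose that $2j+2\neq n$. Let $T$ be the set of vertices with no path into $P$, and let $\Pi$ be its coordinate projector. The matrix $R$ is symmetric and $R[T,T^c]=0$, so $\Pi$ commutes with $R$.

We show by induction on $s=0,\dots,n-1$ that none of $j-s,\dots,j+1+s$ folds into $T$. The case $s=0$ is immediate. For $s\ge1$, choose $C\in\mathcal A$ with $Ca=\Pi J_sa$. By (1),
$$Ce_{j+1}=R\,\Pi J_sa=\Pi J_se_{j+1},$$
and hence also $Ce_j=\Pi J_se_j$. Equation (5) and the induction hypothesis now give
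$$Ce_j=\gamma\,\bar e_{j-s},\qquad Ce_{j+1}=\gamma'\,\bar e_{j+1+s}.$$
Here $\gamma,\gamma'\in\{0,1\}$ indicate whether $\varphi(j-s)$ and $\varphi(j+1+s)$ belong to $T$. Applying $F$ and eliminating the eigenvalues of $C$ yields
$$\gamma\,f_{j-s}(\nu)f_{j+1}(\nu)=\gamma'\,f_{j+1+s}(\nu)f_j(\nu)\qquad\text{for all }\nu .$$
At $\nu=0$, this says $\gamma=\gamma'$. At $\nu=1$,
$$f_{j-s}f_{j+1}-f_{j+1+s}f_j=\sin\frac{(2j+2)\pi}{n}\,\sin\frac{s\pi}{n}\ne0,$$
because $0<2j+2<2n$, $2j+2\ne n$, and $0<s<n$. Thus $\gamma=\gamma'=0$.

At $s=n-1$, we have excluded $2n$ consecutive integers, so $T$ is empty.

Finally, $f_{n-1-i}(\nu)=(-1)^\nu f_i(\nu)$. If $2j+2=n$, then $f_j$ and $f_{j+1}$ have the same zeros, and therefore none. Also $f_{n-1}(\nu)=(-1)^\nu\cos(\theta_\nu/2)\ne0$. ∎

### 6.2 Proof of Theorem 1(1)

Use the cells $\{0,1\},\{2,3\},\dots$, with a final singleton if $n$ is odd.

*Shears.* Covered pairs and the singleton have $a_s=1$. The only possible exception is the middle pair of the cosine algebra. Its shear is the product of two single-column shears, each with a zero in the other row of the pair. Both coordinate vectors are cyclic, so $a_s=2$ suffices. For both algebras,
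$$\sum_sa_s\le\lfloor n/2\rfloor+1,\qquad\max_sa_s\le2 .$$

*Block-diagonal matrices.* Define $L(x)=I+\sum_sx_se_{2s}e_{2s+1}^\top$ for $x_s\neq0$. A block-diagonal matrix with nonzero entries in its blocks factors continuously as $L(x')^\top D\,L(x)$. It therefore suffices to show that $L$ has limit depth at most one. Use $H(I+\tau C)H^{-1}$ with $H=\operatorname{diag}(h)$, chosen as follows.

- For cosines, take $C=J_1$, $h_0=1$, $h_{2s+1}=\tau h_{2s}/x_s$, and $h_{2s+2}=h_{2s+1}$.
- For circulants, take the shift with $C_{i,i+1\bmod n}=1$, and set $h_{2s+1}=\tau/x_s$ and $h_{2s}=1$.

In both cases, entry $(2s,2s+1)$ equals $x_s$, and every other entry of $\tau HCH^{-1}$ carries a positive power of $\tau$. Thus $b=2$.

*Conclusion.* Formula (3) gives $\lfloor n/2\rfloor+6$ for invertible matrices. Formula (4) gives $\lfloor n/2\rfloor+13$ for all matrices.

For rank $r$, write $A=V_1V_2^\top$ with $V_1,V_2\in\mathbb R^{n\times r}$ of full rank. By (3), each $V_i$ forms the first $r$ columns of a word $W_i$ of depth at most $\lceil r/2\rceil+6$. Then $A=W_1\Pi_rW_2^\top$ has depth at most $r+13$. ∎

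## 7. Restoring Coverage for Walsh–Hadamard Cascades

No column pair is covered for this transform. We instead let each block supply one column together with a family of row strips.

Let $p$ be a power of two with $2\le p\le n$. Put $G=\{0,\dots,p-1\}$ and $\bar i=i\bmod p$. The cells are the cosets of $G$ under $\oplus$.

**Proposition 10.** *For this partition, Theorem 7 applies with $a_s=p/2+2$ and $b=p$.*

**Proof.** Translation by $\oplus$ preserves both the diagonal matrices and $\mathcal A$, so we may take $P=G$. Suppose that every entry of $X$ is nonzero. We split $X$ into $p/2+2$ pieces with disjoint supports, each obtained from Lemma 4.

*Column and strip pieces.* For each even $s\in G$, define
$$S_s=\{i\notin G:\bar i\in\{s,s+1\}\}.$$
The map $(i,j)\mapsto i\oplus j$ is a bijection from $S_s\times\{j\in G:j\text{ odd}\}$ onto $G^c$. Indeed, the high bits and the lowest bit of $i\oplus j$ determine $i$, and then $j$. Set
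$$c_{i\oplus j}=X_{ij}\qquad(i\in S_s,\ j\in G\text{ odd},\ j\ne s+1),$$
and set every other coefficient to zero. For $z\notin G$, the coefficient $c_z$ then vanishes exactly when $\bar z\in\{0,1\}$.

Choose the remaining data of Lemma 4 as follows.

- For $i\in S_s$, put $\alpha_i=1$ and $g_i=1$.
- For all other $i\notin G$, put $\alpha_i=0$ and $g_i=X_{is}/c_{i\oplus s}$.
- Put $\beta_s=0$, $\beta_j=1$ for odd $j$, and $\beta_j=2$ for even $j\ne s$.

The inequality $\alpha_i>\beta_j$ occurs only for $i\in S_s$ and $j=s$, where $c_{i\oplus s}=0$. So the lemma applies. Its output agrees with $X$ on column $s$ outside $S_s$, and on the rows $S_s$ in the odd columns other than $s+1$. It vanishes elsewhere.

As $s$ varies, these $p/2$ pieces cover each position with $\bar i\oplus j\notin\{0,1\}$ exactly once.

*Two remaining pieces.* For $\eta\in\{0,1\}$, take $c_z=\mathbf 1\{\bar z=\eta\}$. Row $i$ of $C[G^c,G]$ has a single nonzero entry, in column $\bar i\oplus\eta$. Choosing $g_i=X_{i,\bar i\oplus\eta}$ supplies that entry. Multiplying all the shears adds the pieces, so $a_s=p/2+2$.

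*Block-diagonal matrices.* Apply Lemma 6, with singleton cells, inside each superregular $p\times p$ block. This writes the block as $p$ single-column shears with nonzero multipliers, followed by a diagonal matrix.

The $s$-th shears of all blocks together form one shear on $P=\{i:\bar i=s\}$, with one nonzero multiplier in each row outside $P$. Lemma 4 supplies it with $c_z=\mathbf 1\{z\in G\}$ and with $g$ equal to the multipliers. Thus $b=p$. ∎

**Proof of Theorem 1(2).** Formula (4) gives
$$\delta(A)\le\frac n2+\frac{2n}{p}+\frac{9p}{2}+4 .$$
Take $p$ to be whichever of $\sqrt n$ and $\sqrt{n/2}$ is a power of two. The two middle terms then sum to less than $7\sqrt n$. ∎

## 8. Consequences for Networks

**Corollary 11 (Exact simulation at equal width).** *Consider a dense ReLU network of width $n\ge3$ with $L$ affine layers, on a bounded input set. It is reproduced exactly by a ReLU network of width $n$ with at most $L(\lfloor n/2\rfloor+14)$ affine layers of the form $x\mapsto DCx+\beta$, where $D$ is diagonal and $C$ belongs to the cosine algebra. The same holds for the circulant algebra.*

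**Proof.** A word of depth $k$ is a product of $k+1$ matrices of the form $DC$. Factor each dense weight matrix in this way. Following the bias argument of Araujo et al. (2020), choose the intermediate biases so that all new preactivations are positive on the bounded set. The inserted ReLUs then act as the identity. The last bias of each group cancels the accumulated offset and adds the original bias. ∎

There is also a consequence for auditing. Suppose that an objective depends only on the end-to-end matrix of a cascade of depth $\lfloor n/2\rfloor+13$. Its infimum over cascades equals its infimum over dense matrices. Any gap to the dense optimum is therefore a training gap, and none of it is due to the representation.

## 9. Discussion and Conclusion

Real cosine cascades are exactly universal, and their depth exceeds the parameter-counting bound by at most thirteen blocks. The reason is that a diagonal factor and a transform factor jointly cover two columns. A graph decides when this happens, and a bounded number of extra blocks extends the conclusion to every target.

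Three limitations remain. The exact worst-case depth between $\lceil n/2\rceil$ and $\lfloor n/2\rfloor+13$ is not determined. For Walsh–Hadamard, we obtain the optimal leading term but not a constant remainder. Finally, the construction may use very large and very small diagonal entries, so it gives no guarantee on numerical conditioning or on gradient training.

## Appendix A. Proof of Lemma 6

Set $V_0=V$. For $s=1,\dots,t$, define
$$B_s=V_{s-1}[P_s,P_s],\qquad X_s=V_{s-1}[P_s^c,P_s]B_s^{-1},\qquad V_s=E_{P_s}(-X_s)V_{s-1}.$$
Step $s$ clears the columns $P_s$ outside the rows $P_s$. It leaves the earlier columns unchanged, because they vanish on those rows. We check by induction that each step is defined and has the stated ranks.

Put $Q=P_1\cup\dots\cup P_{s-1}$ and $B_Q=\operatorname{diag}(B_1,\dots,B_{s-1})$. We have $V_{s-1}=\Gamma V$, where $\Gamma$ agrees with the identity outside the columns $Q$. Also, $\Gamma V[N,Q]$ equals $B_Q$ on the rows $Q$ and vanishes on the other rows. These facts determine $\Gamma$ and give
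$$V_{s-1}[Q,P_s]=B_Q\,V[Q,Q]^{-1}V[Q,P_s],$$
$$V_{s-1}[Q^c,P_s]=V[Q^c,P_s]-V[Q^c,Q]\,V[Q,Q]^{-1}V[Q,P_s].$$

By Cramer's rule, every minor of $V[Q,Q]^{-1}V[Q,P_s]$ is, up to sign, a ratio of minors of $V$. By Schur's determinant formula, the same is true of the second displayed matrix. All these minors are therefore nonzero.

Since $B_Q$ is invertible and block diagonal, every $V_{s-1}[P_u,P_s]$ has full rank. Thus $B_s$ is invertible and each $X_s[P_u,P_s]$ has full rank. Take $B=\operatorname{diag}(B_1,\dots,B_t,I)$. All the operations are rational with nonzero denominators, so they are continuous. ∎

## Appendix B. Proof of Lemma 8

**Cosine.** Take $\exp(J_1)\in\mathcal A$. Its matrix of $r\times r$ minors is the exponential of the derivation induced by $J_1$ on $\bigwedge^r\mathbb R^n$. In the increasing wedge basis, that derivation has nonnegative entries. It has entry one between subsets that differ by moving a single index one step. Such moves connect all $r$-subsets, so its exponential is entrywise positive.

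For the other two algebras, each minor is an integer polynomial in the coefficients $c$. It suffices to show that each of these polynomials is nonzero, since a real point then avoids all their zero sets. We use the classical fact that a Cauchy matrix $(1/(x_i-y_j))$ with distinct nodes is superregular over any field.

**Circulant.** With $\omega=e^{2\pi\mathrm i/n}$, take $c_z=1/(1-2\omega^z)$. Then $c_{i-j}=\omega^j/(\omega^j-2\omega^i)$, which is a Cauchy matrix with rescaled columns.

**Walsh–Hadamard.** Identify $(N,\oplus)$ with the additive group of the finite field $\mathbb F_n$. Over $\mathbb F_n(t)$, take $c_z=1/(t+z)$. Then $c_{i\oplus j}=1/((t+i)-j)$ is a Cauchy matrix. Each minor polynomial is therefore nonzero modulo two, and hence nonzero. ∎
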